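# A SHORT PROOF OF THE OPTIMALITY TEST FOR SPARSE SIGNAL APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sparse approximation of a signal can be certified from its residual. Gribonval, Figueras i Ventura and Vandergheynst bounded its distance to every expansion that is at least as accurate and, for some admissible sparsity measure, at least as sparse. We give a short, self-contained proof of their theorem. The main step is to clip the difference of the two coefficient sequences at its $M$-th largest magnitude, where $M$ is the number of terms. A single summation then eliminates the sparsity measure, which previously took three lemmas. The hypotheses are unchanged. Two of the three bounds keep their constants, which we show to be optimal, and in the third a factor $\sqrt{1+M}$ becomes $\sqrt2$.

## 1. INTRODUCTION

Practical algorithms for sparse approximation in a redundant dictionary rarely come with a guarantee of optimality, so it is useful to be able to certify their output afterwards. Gribonval, Figueras i Ventura and Vandergheynst [1] showed how to do this using a few of the largest correlations between the residual and the atoms. Their main result, [1, Theorem 2], covers all *admissible* sparsity measures at once, including measures that are neither concave nor continuous.

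Much of the original proof is spent on this generality. It shows that admissible measures are sub-additive [1, Lemma 6], characterizes the perturbations that do not increase a sub-additive measure [1, Lemma 1], and passes to $\ell^1$ through a comparison inequality quoted from Gribonval and Nielsen [2]. Loh and Wainwright [3] later treated non-convex penalties along similar lines. The proof in [1] then rearranges both the coefficients and the correlations, and reduces the estimate to an extremal problem in the canonical basis [1, Lemma 2]. We know of no other proof of the full theorem. Ours differs from it in three ways:

- the sparsity measure is eliminated by summing two scalar bounds and using $\min(a,t)+\max(a,t)=a+t$. Sub-additivity, the characterization of perturbations and the comparison inequality are neither used nor reproved;
- the correlations are split at one threshold. No rearrangement inequality is needed, and all sequences keep their original indices;
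- all three bounds are read off from one completed square, with no auxiliary approximation problem.

The first point is the main contribution, and several other ingredients are borrowed. From [1] we keep the expansion of the squared residual and the projection estimate (14), and our completed square expresses the geometry behind the case $p=2$ of [1, Lemma 2]. The threshold argument is the classical "bathtub" argument. Cai and Zhang [4] use closely related estimates for vectors bounded in both $\ell^1$ and $\ell^\infty$. Clipping has precedents too: Zhang and Zhang [5] bound sub-additive penalties from below by a capped $\ell^1$ penalty, and Tran and Webster [6] truncate at an order statistic within a majorization argument for concave penalties.

**Reading guide**

Section 2 states the theorems. Section 3 proves the only lemma. Section 4 deduces the theorems and examines the constants. The appendix gives an extension on which nothing else depends.

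## 2. MAIN CONCEPTS AND RESULTS

Let $\mathcal H$ be a real or complex Hilbert space and $\mathbf\Phi=\{\mathbf g_k\}$ a finite or infinite dictionary of unit vectors. We write $\mathbf\Phi x=\sum_kx_k\mathbf g_k$. The number of nonzero entries of $x$ is $\|x\|_0$, and $x_I$ is the restriction of $x$ to an index set $I$. The synthesis operator of $\{\mathbf g_k:k\in I\}$ is $\mathbf\Phi_I$, with pseudo-inverse $\mathbf\Phi_I^+$.

A function $f:[0,\infty)\to[0,\infty)$ is an **admissible** sparsity measure if $f(0)=0$, $f\not\equiv0$, $f$ is non-decreasing, and $f(t)/t$ is non-increasing on $(0,\infty)$. These conditions force $f(t)>0$ for $t>0$. We put $\|x\|_f:=\sum_kf(|x_k|)$.

### 2.1. Main theorems

The bounds involve three quantities from [1]:

$$
\sigma_K:=\inf_{0<\|z\|_0\le K}\frac{\|\mathbf\Phi z\|_{\mathcal H}}{\|z\|_2},
\qquad
|\mathbf e|_K:=\sup_{\operatorname{card}(J)\le K}\Big(\sum_{k\in J}|\langle\mathbf e,\mathbf g_k\rangle|^2\Big)^{1/2},
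$$

$$
\lambda_M:=1-\sqrt M\,\sup_{\operatorname{card}(I)\le M}\ \sup_{k\notin I}\|\mathbf\Phi_I^+\mathbf g_k\|_2 .
$$

Our $\sigma_K^2$ is written $\sigma^2_{\min,K}$ in [1]. We assume it is positive whenever it appears in a denominator, since otherwise the bound is void.

Throughout, $\mathbf y=\mathbf\Phi x+\mathbf e$, where $x$ has support $S$ of finite cardinality $M$. We take $M\ge1$, because for $M=0$ the hypotheses of either theorem force $x'=x=0$.

**Theorem 1** ([1, Theorem 1]). *If $\|\mathbf y-\mathbf\Phi x'\|_{\mathcal H}\le\|\mathbf e\|_{\mathcal H}$ and $\|x'\|_0\le M$, then*

$$
\|x'-x\|_\infty\le\frac{|\mathbf e|_1+|\mathbf e|_{2M}}{\sigma_{2M}^2},\qquad
\|x'-x\|_2\le\frac{2|\mathbf e|_{2M}}{\sigma_{2M}^2},\qquad
\|\mathbf\Phi x'-\mathbf\Phi x\|_{\mathcal H}\le\frac{2|\mathbf e|_{2M}}{\sigma_{2M}}. \tag{1}
$$

The main theorem allows any admissible measure, so that $x'$ may have infinite support.

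**Theorem 2** ([1, Theorem 2], with (3) improved). *Assume $\lambda_M>0$. If $\|\mathbf y-\mathbf\Phi x'\|_{\mathcal H}\le\|\mathbf e\|_{\mathcal H}$ and $\|x'\|_f\le\|x\|_f$ for some admissible $f$, then*

$$
\|x'-x\|_\infty\le\frac{2\,(|\mathbf e|_1+|\mathbf e|_M)}{\sigma_M^2\lambda_M^2}, \tag{2}
$$

$$
\|x'-x\|_2\le\frac{4\sqrt2\,|\mathbf e|_M}{\sigma_M^2\lambda_M^2}, \tag{3}
$$

$$
\|\mathbf\Phi x'-\mathbf\Phi x\|_{\mathcal H}\le\frac{4\,|\mathbf e|_M}{\sigma_M\lambda_M}. \tag{4}
$$

In [1], the bound (3) has $\sqrt{1+M}$ in place of $\sqrt2$.

### 2.2. The resulting tests

We recall how the tests of [1] follow. Put $m:=\min_{k\in S}|x_k|$.

- If $|\mathbf e|_1+|\mathbf e|_{2M}<\sigma_{2M}^2m$, then every $x'$ in Theorem 1 has $\|x'-x\|_\infty<m$. Its support contains $S$ and has at most $M$ elements, so it equals $S$.
- If $|\mathbf e|_1+|\mathbf e|_M<\sigma_M^2\lambda_M^2m/4$, then every $x'$ in Theorem 2 has $\|x'-x\|_\infty<m/2$. Hence $\{k:|x'_k|>m/2\}=S$.

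## 3. CORE ELEMENT OF THE PROOF

Suppose that $\|x'\|_f\le\|x\|_f$ with $f$ admissible, and let $\delta:=x'-x$. Since $\|x'\|_f$ is finite, only finitely many $|\delta_k|$ exceed any given positive number. We can therefore choose a set $I$ indexing the $M$ largest $|\delta_k|$, with ties broken arbitrarily. Set

$$
t:=\min_{k\in I}|\delta_k|.
$$

For a bounded non-negative sequence $\beta$, denote the mean of its $M$ largest entries by

$$
\bar\beta:=\frac1M\sup_{\operatorname{card}(J)\le M}\sum_{k\in J}\beta_k .
$$

**Lemma 1.** *We have*

$$
\|\delta_{I^c}\|_1\le\|\delta_S\|_1\le\|\delta_I\|_1, \tag{5}
$$

*and for every bounded non-negative sequence $\beta$,*

$$
\sum_{k\notin I}\beta_k|\delta_k|\le\bar\beta\,\|\delta_I\|_1. \tag{6}
$$

**Proof.** The second inequality in (5) holds by the choice of $I$. If $t=0$, then $\delta_{I^c}=0$ and the rest is trivial. Otherwise, multiply $f$ by a constant so that $f(t)=t$. Then, for all $a,b\ge0$,

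$$
f(a)\ge\min(a,t),\qquad f(a)-f(b)\le\max(a-b,\,t). \tag{7}
$$

The first bound follows from the monotonicity of $f$ if $a\ge t$, and from that of $f(a)/a$ if $0<a<t$. In the second, the left side is at most $t$ if $a\le t$ or $a\le b$. In the remaining case, $f(b)\ge bf(a)/a$ and $f(a)/a\le1$, so $f(a)-f(b)\le(a-b)f(a)/a\le a-b$.

Outside $S$ we have $x'_k=\delta_k$, and on $S$ we have $|x_k|-|x'_k|\le|\delta_k|$. Hence (7) and $\|x'\|_f\le\|x\|_f$ give

$$
\sum_{k\notin S}\min(|\delta_k|,t)\le\sum_{k\notin S}f(|x'_k|)\le\sum_{k\in S}\big(f(|x_k|)-f(|x'_k|)\big)\le\sum_{k\in S}\max(|\delta_k|,t). \tag{8}
$$

Add $\sum_{k\in S}\min(|\delta_k|,t)$ to both ends. The left end becomes $\sum_k\min(|\delta_k|,t)=Mt+\|\delta_{I^c}\|_1$, and the right end becomes $Mt+\|\delta_S\|_1$. This proves (5).

For (6) we may assume, by monotone convergence, that $\beta$ has finite support. Let $\tau$ be its $M$-th largest entry, so that $\sum_k(\beta_k-\tau)_+=M(\bar\beta-\tau)$. Since $\beta_k\le\tau+(\beta_k-\tau)_+$, and $|\delta_k|\le t$ outside $I$,

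$$
\sum_{k\notin I}\beta_k|\delta_k|\le\tau\,\|\delta_{I^c}\|_1+(\bar\beta-\tau)\,Mt .
$$

Both $\|\delta_{I^c}\|_1$ and $Mt$ are at most $\|\delta_I\|_1$, which gives (6). □

## 4. PROOF OF THE MAIN RESULTS

Let $\delta:=x'-x$ and $\beta_k:=|\langle\mathbf e,\mathbf g_k\rangle|$. In Theorem 1 the sequence $\delta$ has finite support, and in Theorem 2 it is summable by (5), so all series below converge absolutely. Squaring the hypothesis $\|\mathbf e-\mathbf\Phi\delta\|_{\mathcal H}\le\|\mathbf e\|_{\mathcal H}$ gives

$$
\|\mathbf\Phi\delta\|_{\mathcal H}^2\le2\operatorname{Re}\langle\mathbf e,\mathbf\Phi\delta\rangle\le2\sum_k\beta_k|\delta_k|. \tag{9}
$$

For each theorem we will find a number $c>0$ and finite real vectors $u,v$ such that

$$
c\|u\|_2^2\le\|\mathbf\Phi\delta\|_{\mathcal H}^2\le2\langle u,v\rangle. \tag{10}
$$

The inequality between the outer terms says exactly that $\|cu-v\|_2\le\|v\|_2$. Consequently

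$$
\|u\|_\infty\le\frac{\|v\|_\infty+\|v\|_2}{c},\qquad
\|u\|_2\le\frac{2\|v\|_2}{c},\qquad
\|\mathbf\Phi\delta\|_{\mathcal H}\le\frac{2\|v\|_2}{\sqrt c}. \tag{11}
$$

The first two bounds follow from the triangle inequality. The third follows from the second and $\|\mathbf\Phi\delta\|_{\mathcal H}^2\le2\|u\|_2\|v\|_2$.

### 4.1. Proof of Theorem 1

The support $T$ of $\delta$ has at most $2M$ elements. By (9) and the definition of $\sigma_{2M}$, (10) holds with $c=\sigma_{2M}^2$, $u=(|\delta_k|)_{k\in T}$ and $v=(\beta_k)_{k\in T}$. Since $\|v\|_\infty\le|\mathbf e|_1$ and $\|v\|_2\le|\mathbf e|_{2M}$, (11) gives (1). □

### 4.2. Proof of Theorem 2

With $I$ and $t$ as in Section 3, take

$$
c:=\sigma_M^2\lambda_M^2,\qquad u:=(|\delta_k|)_{k\in I},\qquad v:=(\beta_k+\bar\beta)_{k\in I}. \tag{12}
$$

We have $\bar\beta\le|\mathbf e|_1$, and $\sqrt M\,\bar\beta\le|\mathbf e|_M$ by the Cauchy–Schwarz inequality. Therefore

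$$
\|v\|_\infty\le2|\mathbf e|_1,\qquad\|v\|_2\le2|\mathbf e|_M. \tag{13}
$$

The right inequality in (10) is (9) combined with (6). For the left one, apply the orthogonal projector $\mathbf\Phi_I\mathbf\Phi_I^+$ to $\mathbf\Phi\delta$, as in [1]. Since $\sigma_M>0$, the operator $\mathbf\Phi_I^+\mathbf\Phi_I$ is the identity, and

$$
\|\mathbf\Phi\delta\|_{\mathcal H}
\ge\sigma_M\Big\|\delta_I+\sum_{k\notin I}\delta_k\mathbf\Phi_I^+\mathbf g_k\Big\|_2
\ge\sigma_M\Big(\|u\|_2-\frac{1-\lambda_M}{\sqrt M}\|\delta_{I^c}\|_1\Big)
\ge\sigma_M\lambda_M\|u\|_2. \tag{14}
$$

The last step uses (5) in the form $\|\delta_{I^c}\|_1\le\|u\|_1\le\sqrt M\|u\|_2$.

Thus (10) holds. As $\|\delta\|_\infty=\|u\|_\infty$, inserting (13) into (11) gives (2), (4) and $\|u\|_2\le4|\mathbf e|_M/c$. Finally, $\|\delta_{I^c}\|_2^2\le t\|\delta_{I^c}\|_1\le t\|u\|_1\le\|u\|_2^2$. Hence $\|\delta\|_2\le\sqrt2\,\|u\|_2$, which gives (3). □

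### 4.3. Sharpness of Theorem 2

It is shown in [1] that (2) is sharp within a factor of about two for incoherent dictionaries. In fact, for every $M$, neither the constant $2$ in (2) nor the constant $4$ in (4) can be lowered.

Let $\mathbf\Phi=\{\mathbf g_k\}_{k\ge1}$ be an infinite orthonormal basis, so that $\sigma_M=\lambda_M=1$. Choose $u\in(0,\infty)^M$ with

$$
\|u-(2,\dots,2)\|_2<2\sqrt M,\qquad\text{that is,}\qquad\|u\|_2^2<4\|u\|_1. \tag{15}
$$

Let $x_k=-u_k$ for $k\le M$ and $x'_k=\|u\|_1/L$ for $M<k\le M+L$, with all other entries zero. Put $\mathbf e=\sum_{k\le M+L}\mathbf g_k$ and $\mathbf y=\mathbf\Phi x+\mathbf e$. Then $\|x'\|_1=\|x\|_1$, $|\mathbf e|_1=1$, $|\mathbf e|_M=\sqrt M$, and

$$
\|\mathbf y-\mathbf\Phi x'\|_{\mathcal H}^2-\|\mathbf e\|_{\mathcal H}^2=\|u\|_2^2+\frac{\|u\|_1^2}{L}-4\|u\|_1 .
$$

This is negative for large $L$, so the hypotheses of Theorem 2 hold with $f(t)=t$.

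Within (15), $u$ can approach $(2+2\sqrt M,2,\dots,2)$. Then $\|x'-x\|_\infty\ge\|u\|_\infty\to2(1+\sqrt M)$, the right side of (2). It can also approach $(4,\dots,4)$. Then $\|\mathbf\Phi x'-\mathbf\Phi x\|_{\mathcal H}=\|x'-x\|_2\ge\|u\|_2\to4\sqrt M$, the right side of (4). The second choice also shows that (3) is sharp within a factor $\sqrt2$.

## 5. DISCUSSION AND CONCLUSION

Once the sparsity measure is normalized at the clipping level, it enters the proof only through the scalar bounds (7). Their sum (8) gives the cone constraint familiar from $\ell^1$ minimization [7], in the slightly stronger form (5). It also passes from the support $S$ to the set $I$ of largest errors without a separate exchange argument. After that, the main theorem has the same form as its $\ell^0$ counterpart. The entries outside $I$ add $\bar\beta$ to each correlation and cost a factor $\lambda_M$ in the lower bound for $\|\mathbf\Phi\delta\|_{\mathcal H}$.

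The improvement in (3) is independent of the clipping argument and comes from the standard inequality $\|z\|_2^2\le\|z\|_\infty\|z\|_1$. We have not determined the best constant in (3), which lies between $4$ and $4\sqrt2$.

## A. APPENDIX: A WEAKER CONDITION ON THE DICTIONARY

Theorem 2 remains true if $\lambda_M$ is replaced everywhere by

$$
\lambda'_M:=1-\sup\big\{\|\mathbf\Phi_I^+\mathbf\Phi_J\|_{2\to2}:\ I\cap J=\emptyset,\ \operatorname{card}(I)\le M,\ \operatorname{card}(J)\le M\big\}.
$$

We have $\lambda'_M\ge\lambda_M$, because the operator norm is at most the Frobenius norm. The condition $\lambda'_M>0$ is akin to the restricted isometry and orthogonality condition of [4].

Only (14) needs to be changed, and we may assume $u\ne0$. Apply (6) to the weights $\gamma_k:=|\langle\mathbf\Phi_I^+\mathbf g_k,\delta_I\rangle|$ for $k\notin I$ and $\gamma_k:=0$ for $k\in I$. For $J\subset I^c$ with at most $M$ elements,

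$$
\|\gamma_J\|_2=\|(\mathbf\Phi_I^+\mathbf\Phi_J)^\star\delta_I\|_2\le(1-\lambda'_M)\|u\|_2,
$$

so $\sqrt M\,\bar\gamma\le(1-\lambda'_M)\|u\|_2$. With $z:=\mathbf\Phi_I^+\mathbf\Phi\delta$ we obtain

$$
\|z\|_2\|u\|_2\ge|\langle z,\delta_I\rangle|\ge\|u\|_2^2-\bar\gamma\,\|u\|_1\ge\lambda'_M\|u\|_2^2 .
$$

Hence $\|\mathbf\Phi\delta\|_{\mathcal H}\ge\sigma_M\|z\|_2\ge\sigma_M\lambda'_M\|u\|_2$, as required.

## B. REFERENCES

[1] R. Gribonval, R. M. Figueras i Ventura, and P. Vandergheynst, "A simple test to check the optimality of a sparse signal approximation," *Signal Processing*, vol. 86, no. 3, pp. 496–510, 2006.

[2] R. Gribonval and M. Nielsen, "Highly sparse representations from dictionaries are unique and independent of the sparseness measure," *Appl. Comput. Harmon. Anal.*, vol. 22, no. 3, pp. 335–355, 2007.

[3] P.-L. Loh and M. J. Wainwright, "Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima," arXiv:1305.2436, 2013.

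[4] T. T. Cai and A. Zhang, "Compressed sensing and affine rank minimization under restricted isometry," *IEEE Trans. Signal Process.*, vol. 61, no. 13, pp. 3279–3290, 2013.

[5] C.-H. Zhang and T. Zhang, "A general theory of concave regularization for high dimensional sparse estimation problems," arXiv:1108.4988, 2011.

[6] H. Tran and C. Webster, "A class of null space conditions for sparse recovery via nonconvex, non-separable minimizations," arXiv:1710.07348, 2017.

[7] E. Candès, J. Romberg, and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," arXiv:math/0503066, 2005.
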